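\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ob}{\mathsf{O}}
\newcommand{\be}{\mathbf{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{R\'enyi divergence and sharp Hellinger distance estimates for the UBU discretization of the underdamped Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
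\maketitle

\begin{abstract}
We give a general theorem that turns smoothing and local error bounds for an integrator of an ergodic stochastic differential equation into non-asymptotic Hellinger and R\'enyi estimates. We apply it to UBU, a splitting method with one gradient evaluation per step, whose Wasserstein analysis by Sanz-Serna and Zygalakis requires a bound on third derivatives. We only assume that the $d$-dimensional target is strongly log-concave and log-smooth, with condition number $\kappa$. The positions generated by UBU are shown to reach R\'enyi divergence $\epsilon^2$, of any fixed order, in $\widetilde\calO(\kappa^{5/4}d^{1/4}\epsilon^{-1/2}+\kappa^{3/2})$ steps. The joint law of velocity and position behaves differently. For bounded $\kappa$ and step size $h$, its worst-case Hellinger bias is of order $\min(1,h^{11/6}d^{1/2})$, with upper and lower bounds that match up to logarithms. The corresponding dimension exponent is $3/11$.
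\end{abstract}

\section{Introduction}
Many algorithms for sampling a distribution $\pi^\star_x\propto\exp(-f(x))$ in $\R^d$ are obtained by discretizing the underdamped Langevin equation, $c,\gamma>0$,
\begin{equation}\label{eq:sde}
dv=-\gamma v\,dt-c\nabla f(x)\,dt+\sqrt{2\gamma c}\,dW(t),\qquad dx=v\,dt.
\end{equation}
The invariant distribution $\pi^\star$ of this stochastic differential equation (SDE) has density $\propto\exp(-f(x)-|v|^2/(2c))$. A discretization with step size $h$ is biased, and the bias determines how many steps are needed to reach accuracy $\epsilon$ for a strongly log-concave target with condition number $\kappa$.

One line of research measures the error in the Wasserstein distance $W_2$ \cite{CCBJ,SL}. Sanz-Serna and Zygalakis \cite{SSZ} proved a general theorem that bounds this error in terms of the contractivity and the strong local error of the integrator. For the splitting method UBU they derived the complexity $\widetilde\calO(\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ when the third derivatives of $f$ are bounded (the tilde hides logarithms). Paulin and Whalley \cite{PW} showed that the argument requires a stronger hypothesis, namely that the Hessian be Lipschitz in the Frobenius norm. More recently, cancellations at stationarity have been used to go beyond the strong order \cite{PeW,CCLZ}. In particular, Chen, Chewi, Lu and Zhang \cite{CCLZ} obtain the same $W_2$ complexity without third derivatives, for a midpoint method with two gradient evaluations per step.

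A second line of research uses the Kullback--Leibler (KL) and R\'enyi divergences. These control $W_2$ and total variation, and R\'enyi divergences also control rare events and provide warm starts. For fixed-step discretizations of \eqref{eq:sde} under Hessian bounds alone, the dimension dependence is $d^{1/2}$ in R\'enyi divergence in \cite{AC} and $d^{1/3}$ in KL divergence in \cite{ACZ}. The rate $d^{1/4}$ is reached in \cite{Zh,ZAC} under additional regularity of the Hessian.

In this work we prove a counterpart of the general theorem of \cite{SSZ} for Hellinger distances and R\'enyi divergences. We apply it to UBU, with the parameters used in \cite{SSZ} and with no hypothesis on third derivatives.
\begin{itemize}
\item The law of the \emph{position} is within $\epsilon^2$ of $\pi^\star_x$, in R\'enyi divergence of any fixed order, after $\widetilde\calO(\kappa^{5/4}d^{1/4}\epsilon^{-1/2}+\kappa^{3/2})$ steps (Corollary~\ref{cor:renyi}). The first term dominates as soon as $d\geq\kappa\epsilon^2$.
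\item The \emph{joint} law of velocity and position is within $\epsilon$ of $\pi^\star$, in Hellinger distance and hence in total variation, after $\widetilde\calO(\kappa d^{3/11}\epsilon^{-6/11}+\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ steps (Theorem~\ref{theo:joint}).
\item The underlying orders in $h$, which are $2$ and $11/6$, are both sharp (Theorem~\ref{theo:lower}). In particular, the first result cannot be deduced by data processing from an estimate for the joint law.
\end{itemize}

Two comments on the scope of these results are in order.
\begin{itemize}
\item They concern a plain fixed-step Markov chain and are not a record for the query complexity of sampling. More elaborate algorithms give warm starts with $\widetilde\calO(\kappa^{7/6}d^{1/6})$ queries \cite{Picard}, and $d^{o(1)}$ queries suffice at fixed accuracy for well-conditioned targets if computation is unrestricted \cite{OAI}.
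\item We do not claim that the powers of $\kappa$ or the logarithms are optimal, and we prove no R\'enyi upper bound for the joint law.
\end{itemize}

The main contributions are:
\begin{enumerate}
\item A general theorem in which the local error is only decomposed weakly, in a way that may depend on the observed variables and on the time left to run.
\item Bounds for such a decomposition in every $L^p$, with the growth in $p$ that R\'enyi estimates require.
\item The determination of the Hellinger order $11/6$ of UBU in phase space.
\end{enumerate}

Section~\ref{sec:prel} fixes the hypotheses and the distances. Section~\ref{sec:disc} describes the integrator and its stability. The general theorem is in Section~\ref{sec:main} and is applied in Section~\ref{sec:appl}. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $W_p$ for the $p$-Wasserstein distance. We set $p'=p/(p-1)$ and $\ell_h=\log(1/h)$. The letter $C$ and the symbol $\calO$ involve absolute constants only. Throughout, $h\leq h_0$, where $h_0\leq1/4$ is a sufficiently small absolute constant.

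\subsection{Smoothness of $f$}
\begin{assumption}\label{as:f}
The function $f$ is $C^2$ and its Hessian satisfies $mI\preceq\calH(x)\preceq LI$ for all $x$, with $m>0$. We put $\kappa=L/m$.
\end{assumption}
As in \cite{SSZ}, we take $\gamma=2$ and $c=1/L$. Multiplying $v$ and $x$ by $\sqrt L$ changes neither $h$ nor the Hellinger distances and R\'enyi divergences defined below. We therefore assume from now on that $L=c=1$ and $m=1/\kappa$.

\subsection{Hellinger distances and R\'enyi divergences}
For probability measures $\mu,\mu'$, identified with their densities with respect to a common dominating measure, and for $p,q\geq2$, let
\[
\He_p(\mu,\mu')=\Big(\int|\mu^{1/p}-\mu'^{1/p}|^p\Big)^{1/p},\qquad
R_q(\mu\|\mu')=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\mu'}\Big)^qd\mu'.
\]
The Hellinger distance $\He_p$ is a metric bounded by $2$, and $\He_p^p$ is a Csisz\'ar divergence. Hence $\He_p$ does not increase under Markov kernels, is jointly lower semicontinuous for weak convergence, and is the supremum of its values on finite partitions. We also recall that $\He_2^2/2\leq\mathrm{TV}\leq\He_2$ and $\He_2^2\leq\mathrm{KL}\leq R_q$.

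The first lemma is a form of the dynamic description of $\He_p$ given by Luise and Savar\'e \cite{LS}.

\begin{lemma}\label{lem:path}
Let $\mu_\theta$, $0\leq\theta\leq1$, be probability measures on a Euclidean space. Suppose that, for every $\varphi\in C^1_b$, the function $\theta\mapsto\mu_\theta(\varphi)$ is $C^1$ and $|\partial_\theta\mu_\theta(\varphi)|\leq p\,\epsilon\,\mu_\theta(|\varphi|^{p'})^{1/p'}$. Then $\He_p(\mu_0,\mu_1)\leq\epsilon$.
\end{lemma}
\begin{proof}
Take finitely many strictly positive $\varphi_i\in C^1_b$ with sum $1$ and set $a_i=\mu_\theta(\varphi_i)$. The hypothesis and Jensen's inequality give $|\sum c_i\dot a_i|\leq p\epsilon(\sum|c_i|^{p'}a_i)^{1/p'}$ for all real $c_i$. By duality $\sum|\dot a_i|^pa_i^{1-p}\leq(p\epsilon)^p$, so the vector $(a_i^{1/p})$ moves with speed at most $\epsilon$ in the $p$-norm. To conclude, approximate in $L^1(\mu_0+\mu_1)$ the indicators of a finite partition by such functions $\varphi_i$.
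\end{proof}

Bounds on $\He_p$ that are uniform in $p$ give R\'enyi bounds.

\begin{lemma}\label{lem:renyi}
If $\He_2(\mu,\mu')\leq\epsilon_0$, $\sup_{p\geq2}\He_p(\mu,\mu')\leq\epsilon_1$ and $2\leq q\leq1/(12\epsilon_1)$, then
\[
R_q(\mu\|\mu')\leq C\big(q\epsilon_0^2+e^{-1/(6q\epsilon_1)}\big).
\]
\end{lemma}
\begin{proof}
The singular part of $\mu$ has mass at most $\epsilon_1^p$ for every $p$, so $\rho=d\mu/d\mu'$ exists, and $\int|1-\rho^{-1/p}|^pd\mu\leq\epsilon_1^p$. For $s\geq1/q$ choose $p=s/(6\epsilon_1)\geq2$. Where $\log\rho>s$ we have $1-\rho^{-1/p}\geq3\epsilon_1$. Thus $\mu(\log\rho>s)\leq e^{-s/(6\epsilon_1)}$, and integration gives $\int_{\log\rho>1/q}\rho^q\,d\mu'\leq Ce^{-1/(6q\epsilon_1)}$. Where $\log\rho\leq1/q$, Taylor's formula gives $\rho^q-1-q(\rho-1)\leq Cq(q-1)(\sqrt\rho-1)^2$. Now use $(q-1)R_q\leq\int(\rho^q-1-q(\rho-1))\,d\mu'$.
\end{proof}

\section{The discretization}\label{sec:disc}
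\subsection{The UBU integrator}
The state is $\xi=(v,x)$, and vectors in $\R^{2d}$ are written $b=(b_v,b_x)$. For real $s$ let
\[
\calE(s)=e^{-2s},\qquad\calF(s)=\frac{1-e^{-2s}}2,\qquad
M_s=\begin{bmatrix}\calE(s)I&0\\ \calF(s)I&I\end{bmatrix},\qquad
\be(s)=\begin{bmatrix}\calE(s)I\\ \calF(s)I\end{bmatrix}.
\]
UBU follows exactly the force-free equation $dv=-2v\,dt+2\,dW$, $dx=v\,dt$, whose propagator is $M_s$. At each time $s_j=(j+1/2)h$ it replaces $v$ by $v-h\nabla f(y_j)$, where $y_j$ is the current position. We denote by $\xi_n=(v_n,x_n)$ the state at time $nh$, and by $\Psi_{h,n}\mu$ its law when $\xi_0\sim\mu$.

\subsection{Contractivity}
Contractivity in the norm $|\xi|_P^2=(|v+2x|^2+|v|^2)/2$ is proved in \cite{SSZ}. We record an explicit version.

\begin{proposition}\label{prop:contr}
The Jacobian of a UBU step has $P$-norm at most $e^{-h/(4\kappa)}$.
\end{proposition}
\begin{proof}
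Diagonalize $\calH(y_j)$ and consider an eigenvalue $H\in[1/\kappa,1]$. For a tangent vector put $z=v+2x$. Each free half-step preserves $z$ and multiplies $v^2$ by $e^{-2h}$. The kick changes $z^2+v^2$ into
\[
z^2+v^2-hH(z^2-v^2)+\tfrac12h^2H^2(z-v)^2\leq(1-hH/2)z^2+(1+h+h^2)v^2.
\]
Since $(1+h+h^2)e^{-2h}\leq e^{-h/2}$, the result follows.
\end{proof}
Consequently $\Psi_{h,n}\pi^\star$ converges in $W_2$ to the invariant distribution $\pi_h$ of the integrator.

\subsection{Smoothing}
Let $\Ob$ be the matrix that selects the observed variables, so that $\Ob\xi=\xi$ or $\Ob\xi=x$. For $\varphi\in C^1_b$ put $g_k(\xi)=\E(\varphi(\Ob\xi_k)\mid\xi_0=\xi)$. We say that a seminorm $|\cdot|_{(k)}$ is \emph{smoothing at step $k$} if, for all $\varphi,\xi,b$ and $p\geq2$, we have $g_k\in C^1_b$ and
\begin{equation}\label{eq:smooth}
|b\cdot\nabla g_k(\xi)|\leq\sqrt p\;|b|_{(k)}\;\E\big(|\varphi(\Ob\xi_k)|^{p'}\mid\xi_0=\xi\big)^{1/p'}.
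\end{equation}
Define
\[
|b|_{\xi,t}=t^{-1/2}|b_v|+t^{-3/2}|b_x|,\qquad
|b|_{x,t}=t^{-3/2}|b_x+\calF(t)b_v|+t^{1/2}|b_x|.
\]

\begin{proposition}\label{prop:smooth}
Let $k\geq1$ and $t=kh$. For UBU the following seminorms are smoothing at step $k$:
\begin{enumerate}
\item[(i)] $C|b|_{\xi,t}$, if $t\leq3$ and $\Ob\xi=\xi$;
\item[(ii)] $C|b|_{x,t}$, if $t\leq3$ and $\Ob\xi=x$;
\item[(iii)] $Ct^{-1/2}e^{-t/(8\kappa)}|b|$, if $t\geq3$, for either choice of $\Ob$.
\end{enumerate}
\end{proposition}
The proof, in Section~\ref{sec:proofsmooth}, adapts the control argument of Guillin and Wang \cite{GW}; see \cite{BCS} for related results on splitting schemes. According to (ii), a change of position is hard to detect at time $t$ if it comes with the change of velocity that cancels it under the free motion.

\section{A general theorem}\label{sec:main}
In this section the SDE is any time-homogeneous equation with an invariant distribution $\pi^\star$, for instance one of the state-space systems of \cite{SSZ}. The integrator is any time-homogeneous one-step method driven by the same Brownian motion, and $\Ob$ is any matrix. We write $\Ob\mu$ for the image of a measure $\mu$.

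Start both the SDE and the integrator from $\widehat\xi\sim\pi^\star$. Let $Z_0$ and $Z_1$ be the exact and numerical solutions after $N$ steps, assumed integrable, and put
\[
\Delta=Z_1-Z_0,\qquad Z_\theta=Z_0+\theta\Delta.
\]
A \emph{weak decomposition of the $N$-step error} consists, for each $\theta\in[0,1]$, of a random scalar $\alpha$ and a random vector $\beta$, possibly on an enlarged probability space, such that
\begin{equation}\label{eq:weak}
\E\big(\nabla g(Z_\theta)\cdot\Delta\big)=\E\big(g(Z_\theta)\,\alpha\big)+\E\big(\nabla g(Z_\theta)\cdot\beta\big)\qquad\text{for all }g\in C^1_b.
\end{equation}
Bounds on $\alpha$ and $\beta$ are always meant to be uniform in $\theta$.

\begin{assumption}\label{as:local}
There are $p\geq2$, integers $1=k_1<k_2<\cdots$ and numbers $e_j$ with the following property. For each $j$, there are a seminorm $|\cdot|_{(k_j)}$, smoothing at step $k_j$, and a weak decomposition of the $(k_{j+1}-k_j)$-step error with
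\[
p^{-1}\|\alpha\|_p+p^{-1/2}\big\||\beta|_{(k_j)}\big\|_p\leq e_j.
\]
\end{assumption}

\begin{theorem}\label{theo:main}
Under Assumption~\ref{as:local}, for $n=k_J$ and any coupling of integrable variables $\xi_0\sim\mu$ and $\widehat\xi\sim\pi^\star$,
\[
\He_p(\Ob\Psi_{h,n}\mu,\Ob\pi^\star)\leq p^{-1/2}\big\||\xi_0-\widehat\xi|_{(n)}\big\|_p+\He_p(\Psi_{h,1}\pi^\star,\pi^\star)+\sum_{j<J}e_j.
\]
\end{theorem}

Some observations precede the proof.
\begin{itemize}
\item As in \cite{SSZ}, stability is required of the integrator and the local error is only examined at $\pi^\star$. No a priori bound on the numerical solution is needed.
\item The choice $\alpha=0$, $\beta=\Delta$ gives a bound in terms of the strong error. However, \eqref{eq:weak} allows integrations by parts, so $\alpha$ and $\beta$ may be much smaller than $\Delta$. For $W_2$ and $\alpha=0$, the use of an interpolation and of a negative Sobolev norm of the error appears in \cite{CCLZ}.
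\item The term $\alpha$ reweights the distribution and needs no smoothing. This matters in the last steps, where the seminorms are large. Telescoping sums combined with smoothing are a classical route to total variation bounds, see e.g.\ \cite{PP}.
\end{itemize}

\begin{proof}
Fix $j$ and let $k=k_j$. Let $\mu_\theta$ be the law of $\Ob\xi_k$ when the integrator is started from $Z_\theta$ with fresh noise. Then $\mu_0=\Ob\Psi_{h,k_j}\pi^\star$, $\mu_1=\Ob\Psi_{h,k_{j+1}}\pi^\star$ and $\mu_\theta(\varphi)=\E g_k(Z_\theta)$. By \eqref{eq:weak}, \eqref{eq:smooth} and the inequalities of H\"older and Jensen,
\[
|\partial_\theta\mu_\theta(\varphi)|\leq\Big(\|\alpha\|_p+\sqrt p\,\big\||\beta|_{(k)}\big\|_p\Big)\mu_\theta(|\varphi|^{p'})^{1/p'}.
\]
Lemma~\ref{lem:path} gives $\He_p(\mu_0,\mu_1)\leq e_j$. The same argument for the segment from $\widehat\xi$ to $\xi_0$, with $\alpha=0$ and $\beta=\xi_0-\widehat\xi$, bounds $\He_p(\Ob\Psi_{h,n}\mu,\Ob\Psi_{h,n}\pi^\star)$ by the first term in the statement. The triangle inequality concludes the proof.
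\end{proof}

\section{Application to underdamped Langevin dynamics}\label{sec:appl}
We return to UBU under Assumption~\ref{as:f}. Let $\iota_2=0$, $\iota_p=1$ for $p>2$, and
\[
\eta_p=h^3d^{1/2}+\iota_ph^2.
\]
In proving distance estimates we may suppose that $f$ is smooth and that its derivatives of order $\geq2$ are bounded. Indeed, convolution with a narrow Gaussian achieves this, preserves Assumption~\ref{as:f}, and changes $f$ and $\nabla f$ by uniformly small amounts. As the width tends to zero, the numerical laws converge weakly and the targets converge in every $W_p$, so the estimates pass to the limit by lower semicontinuity.

The next result is proved in Sections~\ref{sec:onestep}--\ref{sec:block}.

\begin{theorem}\label{theo:local}
Let $f$ be smooth in the sense above and let $p\geq2$.
\begin{enumerate}
\item[(a)] $\He_p(\Psi_{h,1}\pi^\star,\pi^\star)\leq Ch^2d^{1/2}$.
\item[(b)] The one-step error has a weak decomposition with $\alpha=0$ and $\|\beta\|_p\leq C\sqrt p\,\ell_h\eta_p$.
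\item[(c)] For each $t\in[h,3]$, it also has one with $\|\alpha\|_p\leq Cp\,\eta_p/t$ and $\||\beta|_{x,t}\|_p\leq C\sqrt p\,(\ell_h+t^{-1/2})\eta_p$.
\item[(d)] If $t=Nh\leq h^{1/3}$, the $N$-step error has a weak decomposition with
\[
\|\alpha\|_2+\big\||\beta|_{\xi,t}\big\|_2\leq C\ell_h^{1/2}h^{11/6}d^{1/2}.
\]
\end{enumerate}
\end{theorem}

\subsection{The law of the position}
\begin{theorem}\label{theo:position}
Under Assumption~\ref{as:f}, let $\mu_n^x$ be the law of $x_n$ when $\xi_0\sim\mu$. For $h\leq h_0$, $nh\geq3$ and every $p\geq2$,
\[
\He_p(\mu^x_n,\pi^\star_x)\leq Ce^{-nh/(8\kappa)}\frac{W_p(\mu,\pi^\star)}{\sqrt p}+C\kappa^{1/2}\ell_h\big(h^2d^{1/2}+\iota_ph\big).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{theo:main} with $\Ob\xi=x$ and $k_j=j$, and put $t=jh$. For $t<3$, Proposition~\ref{prop:smooth}(ii) and Theorem~\ref{theo:local}(c) give $e_j\leq C\eta_p(\ell_h+1/t)$. For $t\geq3$, parts (iii) and (b) give $e_j\leq C\ell_h\eta_pt^{-1/2}e^{-t/(8\kappa)}$. Hence $\sum e_j\leq C\kappa^{1/2}\ell_h\eta_p/h$. The remaining terms are bounded by (iii) and (a).
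\end{proof}

\begin{corollary}\label{cor:renyi}
Let $q\geq2$, $0<\epsilon<1$ and $\xi_0=(0,x_0)$. For a suitable step size, both $R_q(\mu^x_n\|\pi^\star_x)$ and $R_q(\pi^\star_x\|\mu^x_n)$ are at most $\epsilon^2$ after
\begin{equation}\label{eq:complexity}
n=\widetilde\calO\big(q^{1/2}\kappa^{5/4}d^{1/4}\epsilon^{-1/2}+q\kappa^{3/2}\big)
\end{equation}
steps. The distance from $x_0$ to the minimizer $x^\star$ of $f$ only enters logarithmically.
\end{corollary}
\begin{proof}
From $|x-x^\star|\leq\kappa|\nabla f(x)|$ and \eqref{eq:moments} below, $\sup_pW_p(\mu,\pi^\star)/\sqrt p\leq|x_0-x^\star|+C\kappa d^{1/2}$. Choose $h$ so that $q\kappa^{1/2}\ell_h(h^2d^{1/2}/\epsilon+h)\log(2/\epsilon)$ equals a small absolute constant. Then choose $n=\widetilde\calO(\kappa/h)$ so that the first term in Theorem~\ref{theo:position} is, for all $p$, below a small multiple of $\epsilon/(q\log(2/\epsilon))$. Lemma~\ref{lem:renyi}, whose hypotheses are symmetric in the two measures, gives the result.
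\end{proof}

By Talagrand's inequality, the corollary implies $mW_2^2(\mu_n^x,\pi_x^\star)\leq2\epsilon^2$. For fixed $q$, the first term in \eqref{eq:complexity} is therefore the complexity in \cite{SSZ,PW}, in a stronger sense and without the factor that depends on third derivatives. The second term comes from a restriction $h=\widetilde\calO(\kappa^{-1/2})$. This is milder than the restriction implicit in the general theorem of \cite{SSZ}. The rate there is $h^{-1}(1-\sqrt{(1-rh)^2+C_0h^2})$; for second-order UBU, $r$ is of order $1/\kappa$ and $C_0$ of order one, so the rate is only positive for $h=\calO(\kappa^{-1})$.

\subsection{The joint law}
\begin{theorem}\label{theo:joint}
Under Assumption~\ref{as:f}, for $h\leq h_0$ and $nh\geq3$,
\[
\He_2(\Psi_{h,n}\mu,\pi^\star)\leq Ce^{-nh/(8\kappa)}W_2(\mu,\pi^\star)+C\big(\ell_h^{3/2}h^{11/6}+\kappa^{1/2}\ell_hh^2\big)d^{1/2}.
\]
Thus $\widetilde\calO(\kappa d^{3/11}\epsilon^{-6/11}+\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ steps suffice for Hellinger accuracy $\epsilon\in(0,1)$.
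\end{theorem}
\begin{proof}
Apply Theorem~\ref{theo:main} with $p=2$ and $\Ob\xi=\xi$. Take $k_{j+1}=2k_j$ as long as $k_jh\leq h^{1/3}$, and $k_{j+1}=k_j+1$ afterwards. There are $\calO(\ell_h)$ doubling blocks. By Proposition~\ref{prop:smooth}(i) and Theorem~\ref{theo:local}(d), each contributes at most $C\ell_h^{1/2}h^{11/6}d^{1/2}$. By (i), (iii) and (b), the single steps contribute at most
\[
C\ell_hh^3d^{1/2}\Big(\sum_{h^{1/3}<kh<3}(kh)^{-3/2}+\sum_{kh\geq3}(kh)^{-1/2}e^{-kh/(8\kappa)}\Big)\leq C\ell_hh^2d^{1/2}\big(h^{-1/6}+\kappa^{1/2}\big).
\]
The other terms are bounded as in Theorem~\ref{theo:position}.
\end{proof}

\subsection{Sharpness}
Taking $\mu=\pi^\star$ and letting $n\to\infty$ turns Theorems~\ref{theo:position} and~\ref{theo:joint} into bounds for $\pi_h$. The following result, proved in Section~\ref{sec:lower}, shows that the terms $h^2d^{1/2}$ and $h^{11/6}d^{1/2}$ cannot be reduced.

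\begin{theorem}\label{theo:lower}
Let $h\leq h_0$ and $d\geq1$.
\begin{enumerate}
\item[(a)] For $f(x)=|x|^2/2$, the position marginal $\pi_h^x$ of $\pi_h$ satisfies $\He_2^2(\pi_h^x,\pi^\star_x)\geq2(1-e^{-dh^4/C})$.
\item[(b)] Let $\omega=2\pi/h$ and $f(x)=\frac13\sum_{i=1}^d(x_i^2+\omega^{-2}\cos\omega x_i)$, so that $\kappa=3$. Then
\[
\He_2^2(\pi_h,\pi^\star)\geq2\big(1-e^{-dh^{11/3}/C}\big).
\]
\end{enumerate}
\end{theorem}

\begin{rem}
For the targets in (b), take $h=d^{-1/4}/\log d$ and let $d\to\infty$. Then $R_q(\pi_h^x\|\pi_x^\star)\to0$ for every $q$, while $\mathrm{TV}(\pi_h,\pi^\star)\to1$. The cause is a resonance: a particle with unit velocity crosses one wavelength of the ripple per step, and so samples it at the same phase at successive steps.
\end{rem}

\section{Additional results and proofs}\label{sec:proofs}
We denote the Malliavin derivative by $\mathsf D_r$. We use two standard facts \cite[Section 1.3]{Nu}, valid for $G\in\mathbb D^{1,2}$. The first is the duality formula $\E(G\int u\cdot dW)=\E\int\mathsf D_rG\cdot u_r\,dr$ for adapted square-integrable $u$. The second is the Clark--Ocone formula, which writes $G-\E G$ as the It\^o integral of the adapted projection of $\mathsf DG$.

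\subsection{Proof of Proposition~\ref{prop:smooth}}\label{sec:proofsmooth}
Vary the initial state in the direction $b$ and the Brownian path in the direction $\int_0^\cdot u$. The variation $z(r)$ of the position satisfies $(\dot z(0),z(0))=b$ and $\ddot z+2\dot z=2u$ between kicks, while $\dot z$ jumps by $-h\calH(y_j)z(s_j)$ at $s_j$. Suppose that $u$ is adapted, $\int_0^t|u|^2\leq a^2$ with $a$ deterministic, and $\Ob(\dot z(t),z(t))=0$. By duality,
\[
b\cdot\nabla g_k=-\E\Big(\varphi(\Ob\xi_k)\int_0^tu\cdot dW\Big).
\]
The stochastic integral is sub-Gaussian, with $L^p$ norm at most $Ca\sqrt p$. Hence \eqref{eq:smooth} holds with $|b|_{(k)}=Ca$, and it remains to construct $u$.

Let $\chi$ be a deterministic $C^2$ path with $(\dot\chi(0),\chi(0))=b$. Take $z=\chi+\sum_j\chi_j$, where
\[
\chi_j(s_j+r)=-h\,r(1-2r/h)^2\,\calH(y_j)\chi(s_j)\quad\text{for }0\leq r\leq h/2,
\]
and $\chi_j=0$ elsewhere. This path has the required jumps, and $(\dot z,z)=(\dot\chi,\chi)$ at the grid points. The corresponding $u$ is adapted, and
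\[
\int_0^t|u|^2\leq C\int_0^t|\ddot\chi+2\dot\chi|^2+Ct\sup|\chi|^2.
\]
For (i), let $\chi$ be the cubic polynomial with $\chi(t)=\dot\chi(t)=0$. For (ii), let
\[
\chi(r)=b_x+\calF(r)b_v-(r/t)^2e,\qquad e=b_x+\calF(t)b_v.
\]
Then $\chi(t)=0$, $|\ddot\chi+2\dot\chi|\leq C|e|/t^2$ and $|\chi|\leq2|b_x|+2|e|$, as required.

For (iii), choose in $[t/2,t]$ a number $n_0\geq t/6$ of disjoint blocks of $\lceil1/h\rceil$ steps. By Proposition~\ref{prop:contr}, the uncontrolled variation has norm at most $Ce^{-t/(8\kappa)}|b|$ at the start of each block. Let $u_i$ be the control of (i) that steers it to zero during block $i$. By linearity, $u=n_0^{-1}\sum u_i$ also steers it to zero by time $t$. The supports are disjoint, so $\int|u|^2\leq Cn_0^{-1}e^{-t/(4\kappa)}|b|^2$. \qed

\subsection{A lemma}
The following bound rests on a change of variables in the manner of Ramer \cite{Ra}.

\begin{lemma}\label{lem:div}
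Let $\zeta$ have density $\propto e^{-U}$ with $|\nabla^2U|\leq1$. Let $F(\zeta)$ be a $C^1$ vector field, which may depend on further variables independent of $\zeta$. Suppose that $|K\nabla FK^{-1}|\leq l$ for a fixed invertible matrix $K$. Put $\delta F=\nabla U\cdot F-\operatorname{div}F$ and $\Sigma^2=|F|^2+|K\nabla FK^{-1}|_F^2$. Then, for $p\geq2$,
\[
\|\delta F\|_p\leq C\big(\sqrt p\,\|\Sigma\|_{2p}+pl\big).
\]
\end{lemma}
\begin{proof}
If $|A|\leq1/2$, the power series gives $|\log\det(I+A)-\operatorname{tr}A|\leq|A|_F^2$. For $|a|\leq1/(2l)$ the map $\zeta\mapsto\zeta-aF(\zeta)$ is a diffeomorphism, and therefore
\[
1=\E\big(e^{U(\zeta)-U(\zeta-aF)}\det(I-a\nabla F)\big)\geq\E\,e^{a\,\delta F-a^2\Sigma^2}.
\]
For $a>0$ it follows that $a|\delta F|-a^2\Sigma^2$ exceeds $s$ with probability at most $2e^{-s}$. Thus $\|\delta F\|_p\leq a\|\Sigma\|_{2p}^2+Cp/a$. Take $a=\min(1/(2l),\sqrt p/\|\Sigma\|_{2p})$.
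\end{proof}

For $x\sim\pi^\star_x$, a translation gives in the same way $\E e^{a\cdot\nabla f(x)}\leq e^{|a|^2/2}$ for $a\in\R^d$. Averaging over $a\sim N(0,I/2)$ yields $\E e^{|\nabla f(x)|^2/4}\leq2^{d/2}$, and so
\begin{equation}\label{eq:moments}
\|\nabla f(x)\|_p\leq C\sqrt{d+p}.
\end{equation}

\subsection{The local error over one step}\label{sec:onestep}
We prove parts (a)--(c) of Theorem~\ref{theo:local}. Write $\widehat\xi=(v,x)$ and $v=(w+w')/\sqrt2$, where $w,w'$ are standard Gaussian vectors and $x,w,w',W$ are independent. Let
\[
\varrho=|w|+|w'|+|\nabla f(x)|+\sup_{s\leq h}|W(s)|,\qquad\text{so that}\quad\|\varrho\|_p\leq C\sqrt{d+p}\leq C\sqrt{pd}.
\]
We call a random vector $b$ \emph{negligible} if $|b_v|+|b_x|/h\leq Ch^3\varrho$.

\emph{First step.} We isolate the leading part of $\Delta$. Let $\nu(ds)=ds-h\sum_j\delta_{s_j}(ds)$ be the error measure of the midpoint rule. Let $Y_s=x+\calF(s)v+2\int_0^s\calF(s-r)\,dW(r)$ be the free position, and define
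\[
\Theta[a]=\int_0^ha(s)\nabla f(Y_s)\,\nu(ds),\qquad\Theta=\Theta[1],\qquad\Gamma_0=\Theta[\calF(-\,\cdot)].
\]
We have $|Y_s-x|\leq Ch\varrho$, and $\nu$ annihilates affine functions on $[0,h]$. Subtracting $\nabla f(x)$ in the integrand, we obtain
\begin{equation}\label{eq:Theta}
|\Theta|\leq Ch^2\varrho,\quad|\nabla_v\Theta|\leq Ch^2,\qquad|\Theta[a]|\leq Ch^3\varrho,\quad|\nabla_v\Theta[a]|\leq Ch^3,
\end{equation}
whenever $a(0)=0$ and $|\dot a|+|\ddot a|\leq C$.

The exact position $X_s$ satisfies $|X_s-Y_s|\leq Ch^2\varrho$. Variation of constants gives
\[
\Delta=\int_0^h\be(h-s)\nabla f(Y_s)\,\nu(ds)+\int_0^h\be(h-s)\big(\nabla f(X_s)-\nabla f(Y_s)\big)ds.
\]
The last integral is negligible. Since $\be(h-s)=M_h\be(-s)$, \eqref{eq:Theta} shows that $\Delta-M_h(\Theta,\Gamma_0)$ is negligible. The variational equations of the SDE and of the integrator give
\begin{equation}\label{eq:jac}
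\frac{\partial Z_\theta}{\partial(v,x)}=M_h+\begin{bmatrix}\calO(h^2)&\calO(h)\\ \calO(h^3)&\calO(h^2)\end{bmatrix},\qquad
\mathsf D_rZ_\theta=\begin{bmatrix}\calO(1)\\ \calO(h)\end{bmatrix}.
\end{equation}
Hence, with $G=g(Z_\theta)$ and a negligible $b$,
\begin{equation}\label{eq:pullback}
\nabla g(Z_\theta)\cdot\Delta=\nabla_vG\cdot\Theta+\nabla_xG\cdot\Gamma_0+\nabla g(Z_\theta)\cdot b.
\end{equation}

\emph{Second step.} We prove (a). Freeze $W$, let $\phi$ and $\psi$ be the exact and numerical one-step maps, and put $K=\operatorname{diag}(I,I/h)$. By \eqref{eq:jac}, $M_h^{-1}\phi$ and $M_h^{-1}\psi$ differ from the identity by maps that are $Ch^2$-Lipschitz in the norm $|K\cdot|$. So $T=\phi^{-1}\circ\psi=\mathrm{id}+F$ is a diffeomorphism, with
\[
|K\nabla FK^{-1}|\leq Ch^2,\qquad|F|\leq C|K\Delta|\leq Ch^2\varrho.
\]
Exchanging $\phi$ and $\psi$ gives the same bounds for $T^{-1}$.

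Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\widehat\xi,W)$ and $(T\widehat\xi,W)$. Their images under $\phi$ are $\pi^\star$ and $\Psi_{h,1}\pi^\star$. With $U=f+|v|^2/2$ and $\rho=d\mathbb Q/d\mathbb P$,
\[
\log\rho(T\xi)=U(\xi+F)-U(\xi)-\log\det(I+\nabla F)=\delta F+\calO(\Sigma^2).
\]
By Lemma~\ref{lem:div}, $\|\log\rho\|_{L^p(\mathbb Q)}\leq Cp(h^2d^{1/2}+h^4d)$. The same bound holds in $L^p(\mathbb P)$, because $-\log\rho(\xi)$ is given by the same expression with $T^{-1}$ in place of $T$. Finally $|\rho^{1/p}-1|^p\leq p^{-p}(1+\rho)|\log\rho|^p$, so $\He_p(\mathbb Q,\mathbb P)\leq C(h^2d^{1/2}+h^4d)$. As $\He_p\leq2$, the term $h^4d$ may be dropped.

\emph{Third step.} Fix $\lambda\in[h,1/2]$ and set
\[
z=x+\lambda w'/\sqrt2,\qquad D=\nabla_x-(\sqrt2/\lambda)\nabla_{w'}.
\]
Thus $D$ is the gradient in $x$ when $z,w,W$ are fixed. Given those variables, $x$ has density $\propto e^{-U_z}$, where $U_z(x)=f(x)+|z-x|^2/\lambda^2$. We have $|DU_z|\leq C\varrho/\lambda$ and $0\preceq D^2U_z\preceq3\lambda^{-2}I$. Moreover $\nabla_vG=\sqrt2\nabla_wG$ and $DG=\nabla_xG-\lambda^{-1}\nabla_vG$. We write $\delta_wF=w\cdot F-\operatorname{div}_wF$, so that $\E(\nabla_wG\cdot F)=\E(G\,\delta_wF)$.

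We claim that there are $b,J,F$, not depending on $g$, such that
\begin{equation}\label{eq:claim}
\E\big(\nabla g(Z_\theta)\cdot\Delta\big)=\E\big(\nabla g(Z_\theta)\cdot b\big)+\E(DG\cdot J)+\E(\nabla_wG\cdot F),
\end{equation}
where $b$ is negligible and
\begin{equation}\label{eq:claimbounds}
\|J\|_p\leq C\sqrt p\,\ell_h\eta_p,\qquad\sqrt p\,\|F\|_p+\|\delta_wF\|_p\leq Cp\,\eta_p/\lambda.
\end{equation}
By Lemma~\ref{lem:div}, sufficient conditions for \eqref{eq:claimbounds} are
\begin{equation}\label{eq:easy}
|J|\leq Ch^3\varrho,\qquad|F|\leq Ch^3\varrho/\lambda,\qquad|\nabla_wF|\leq Ch^3/\lambda.
\end{equation}
These cover the term $\nabla_xG\cdot\Gamma_0=DG\cdot\Gamma_0+(\sqrt2/\lambda)\nabla_wG\cdot\Gamma_0$ in \eqref{eq:pullback}.

It remains to treat $\E(\nabla_vG\cdot\Theta)$. Let $\E_w$ and $\E_{w'}$ denote integration over the indicated variable, and define
\[
\Theta_0=\E(\Theta\mid x),\qquad\Theta_1=\E_w\E_{w'}\Theta-\Theta_0,\qquad\Theta_2=\Theta-\E_w\Theta+\E_{w'}\Theta-\E_w\E_{w'}\Theta.
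\]
Both $\nabla_vG$ and $\Theta$ are symmetric in $w,w'$, so $\E(\nabla_vG\cdot\E_w\Theta)=\E(\nabla_vG\cdot\E_{w'}\Theta)$. We may therefore replace $\Theta$ by $\Theta_0+\Theta_1+\Theta_2$. The gain is that $\E_w\Theta_2=0$, while $w'$ remains available for use in $D$.

\emph{Fourth step.} We treat $\Theta_0$ and $\Theta_1$. The free velocity is stationary, so $Y_s-x$ is independent of $x$ and has law $N(0,\tau(s)I)$ with $\tau(s)\leq s^2$. Let $\calH_r$ be the convolution of $\calH$ with $N(0,rI)$. Since $\nu$ has zero mass on $[0,h]$, the heat equation gives
\[
\Theta_0=\operatorname{div}S,\qquad S(x)=\frac12\int_0^h\int_0^{\tau(s)}\calH_r(x)\,dr\,\nu(ds),
\]
where $S$ is symmetric and $|S|\leq h^3$. Integrating by parts in $w$, then with respect to $D$, and again in $w$,
\[
\E(\nabla_wG\cdot\Theta_0)=\E\big(G\;D\cdot(Sw)\big)=-\E(DG\cdot Sw)+\E(\nabla_wG\cdot S\,DU_z).
\]
These terms satisfy \eqref{eq:easy}.

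Next, $|\mathsf D_r\Theta|\leq Ch^2$. By the Clark--Ocone formula, $\Theta_1=\int_0^hA_r\,dW(r)$, where $|A_r|\leq Ch^2$ and $A_r$ does not depend on $w,w'$. Integration by parts in $v$ and duality give
\[
\E(\nabla_vG\cdot\Theta_1)=\E(G\,v\cdot\Theta_1)=\E\Big(\nabla g(Z_\theta)\cdot\int_0^h\mathsf D_rZ_\theta\,A_r^Tv\,dr\Big).
\]
By \eqref{eq:jac} the last integral is negligible.

\emph{Fifth step.} We treat $\Theta_2$. Let $P_u$ be the semigroup of $dX=-DU_z(X)\,du+\sqrt2\,dB$, acting on $x$ with $z,w,W$ fixed. It contracts every $L^p$ and commutes with $\E_w$, $\nabla_w$ and $\delta_w$. For a scalar function $\varphi$, a vector field $\Gamma$ and $u\leq\lambda^2$,
\begin{equation}\label{eq:twobounds}
|DP_u\varphi|^2\leq\frac1{2u}P_u(\varphi^2),\qquad|P_uD\Gamma|_F^2\leq\frac8uP_u(|\Gamma|^2).
\end{equation}
The first bound is the reverse Poincar\'e inequality for a convex potential \cite[Theorem 4.7.2]{BGL}. For the second, shift the path $X_r$ by $r/u$ times a fixed vector, as in \cite{Dr}. Duality gives
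\[
P_uD\Gamma_i=\E\big(\Gamma_i(X_u)\mathcal M\big),\qquad\mathcal M=\frac1{\sqrt2\,u}\int_0^u\big(I+rD^2U_z(X_r)\big)dB_r.
\]
The covariance of $\mathcal M$ is at most $(8/u)I$. Apply the Cauchy--Schwarz inequality and sum over $i$.

Let $F_u=P_u\Theta_2$, $0<u\leq\lambda^2$. Then $\E_wF_u=0$ and $|\nabla_wF_u|\leq Ch^2$. The key identity is $\nabla_v\Theta=\nabla_x\Theta[\calF]$. Together with \eqref{eq:Theta} it shows that
\[
\nabla_w\Theta_2=\nabla_x\Gamma=D\Gamma+\calO(h^3/\lambda),\qquad\Gamma=\frac{\Theta[\calF]+\E_{w'}\Theta[\calF]}{\sqrt2},\qquad\|\Gamma\|_{2p}\leq Ch^3\sqrt{d+p}.
\]
By \eqref{eq:twobounds},
\begin{equation}\label{eq:HS}
\big\||\nabla_wF_u|_F\big\|_{2p}\leq C\min\big(h^3u^{-1/2}\sqrt{d+p},\;h^2\sqrt d\big)\leq C\eta_p\,\sigma(u),
\end{equation}
where $\sigma(u)=\min(u^{-1/2},h^{-1})+\sqrt p$. For the last inequality, use $h^3\sqrt{d+p}\leq C\eta_p$ if $p\leq h^{-2}$, and $h^2\sqrt d\leq\eta_p\sqrt p$ otherwise.

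Let $p>2$. The Gaussian Poincar\'e and concentration inequalities in $w$ give
\[
(\E_w|F_u|^{2p})^{1/(2p)}\leq(\E_w|\nabla_wF_u|_F^2)^{1/2}+Ch^2\sqrt p.
\]
With \eqref{eq:HS}, Lemma~\ref{lem:div} and $h^2\leq\eta_p$, this yields
\begin{equation}\label{eq:Fu}
\sqrt p\,\|F_u\|_p+\|\delta_wF_u\|_p\leq C\sqrt p\,\eta_p\,\sigma(u).
\end{equation}
For $p=2$, \eqref{eq:Fu} follows instead from \eqref{eq:HS}, the Poincar\'e inequality and $\E(\delta_wF)^2\leq\E|F|^2+\E|\nabla_wF|_F^2$.

Now take $u_*=\lambda^2/p$. Since $\delta_wF_u=P_u\delta_w\Theta_2$ and the generator of $P_u$ is $-D^*D$,
\[
\E(\nabla_wG\cdot\Theta_2)=\E(\nabla_wG\cdot F_{u_*})+\E(DG\cdot J),\qquad J=\int_0^{u_*}DP_{u/2}\,\delta_wF_{u/2}\,du.
\]
As $\sigma(u_*)\leq2\sqrt p/\lambda$, the field $F_{u_*}$ satisfies \eqref{eq:claimbounds}. By \eqref{eq:twobounds} and \eqref{eq:Fu},
\[
\|J\|_p\leq C\sqrt p\,\eta_p\int_0^{u_*}u^{-1/2}\sigma(u)\,du\leq C\sqrt p\,\eta_p\big(\ell_h+\sqrt{pu_*}\big)\leq C\sqrt p\,\ell_h\eta_p.
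\]
This proves \eqref{eq:claim}--\eqref{eq:claimbounds}.

\emph{Sixth step.} For (b), take $\lambda=1/2$ and $\beta=b+(DZ_\theta)J+(\nabla_wZ_\theta)F$.

For (c), take $\lambda=\calF(t+h)$, which lies in $[h,1/2]$ and is at least $t/C$. Put $\alpha=\delta_wF$ and $\beta=b+b'$, with $b'=(DZ_\theta)J$. The bound on $\alpha$ is in \eqref{eq:claimbounds}, and $|b|_{x,t}\leq Ct^{-1/2}h^3\varrho$. By \eqref{eq:jac},
\[
b'=M_h(-J/\lambda,J)+\big(\calO(h)J,\calO(h^2)J\big).
\]
The vector $b'_x+\calF(t)b'_v$ is the position component of $M_tb'$. By the choice of $\lambda$, the position component of $M_{t+h}(-J/\lambda,J)$ vanishes. Hence $|b'_x+\calF(t)b'_v|\leq Cht|J|$. Since $|b'_x|\leq C|J|$, we get $|b'|_{x,t}\leq C|J|$, and (c) follows. \qed

\subsection{An averaging lemma}\label{sec:averaging}
Part (d) requires cancellations between different steps. They come from a dimension-free form of velocity averaging, a principle that goes back to \cite{GLPS}.

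In this subsection $\|\cdot\|$ is the norm of $L^2(\pi^\star)$, and $\delta_x,\delta_v$ are the adjoints of $\nabla_x,\nabla_v$. The generator of the SDE is $\calL=\delta_v\nabla_x-\delta_x\nabla_v-2\delta_v\nabla_v$, and $T_s$ is its semigroup. The stationary process is reversible up to the change $v\mapsto-v$ \cite[Section 2.2]{LRS}; in particular this change conjugates $T_s$ to $T_s^*$.

Let $\calP_n\subset L^2(\pi^\star)$ consist of the polynomials in $v$ of degree at most $n$, with coefficients that depend on $x$. Let $\Pi_n$ be the orthogonal projection onto $\calP_n$. Only $n\leq4$ will occur, so constants may depend on $n$. Put $\Lambda=\delta_x\nabla_x$, which commutes with $\Pi_n$, and $\|g\|_\pm=\|(1+\Lambda)^{\pm1/2}g\|$.

The operators $\nabla_v$ and $\delta_v$ are bounded on $\calP_n$, uniformly in $d$. Moreover,
\[
\|\delta_xF\|^2=\E\operatorname{tr}\big((\nabla_xF)^2\big)+\E(F^T\calH F)\leq\E|\nabla_xF|_F^2+\|F\|^2.
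\]
This proves the first inequality in
\begin{equation}\label{eq:Lbound}
\|\calL g\|\leq C\|g\|_+,\qquad\|\calL g\|_-\leq C\|g\|,\qquad g\in\calP_n.
\end{equation}
The second follows by duality, since $\calL g\in\calP_{n+1}$ and the first also holds for $\calL^*$.

We call $a(s)$ a \emph{weight} if it is $h$-periodic, has mean zero and satisfies $|a|\leq1$. We write $I_t[a]g=\int_0^ta(s)T_sg\,ds$.

\begin{lemma}\label{lem:averaging}
If $a$ is a weight, $g\in\calP_2$, and $t\leq1$ is a multiple of $h$, then $\|I_t[a]g\|\leq C\ell_h^{1/2}h^{5/6}\|g\|$.
\end{lemma}
\begin{proof}
The operator bounds below are derived for smooth functions and extend by density.

\emph{First step.} Let $\chi$ be a scalar $C^2$ function on $[0,s]$, $s\leq1$, and let $e$ be a unit vector. The variation $\chi(r)e$ of the exact position is produced by the initial variation $(\dot\chi(0)e,\chi(0)e)$ and the control $u=\frac12(\ddot\chi+2\dot\chi+\chi\calH)e$. Duality and the Cauchy--Schwarz inequality give
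\[
\big\|(\dot\chi(0)\nabla_v+\chi(0)\nabla_x)T_sg-T_s(\dot\chi(s)\nabla_v+\chi(s)\nabla_x)g\big\|^2\leq\|g\|^2\int_0^s\big(|\ddot\chi+2\dot\chi|^2+\chi^2\big)dr.
\]
Take first $\chi=1$, and then the cubic with $\chi(0)=1$ and $\dot\chi(0)=\chi(s)=\dot\chi(s)=0$. The resulting bounds also hold for $T_s^*$, and their adjoints read
\begin{equation}\label{eq:comm}
\|(T_s\delta_x-\delta_xT_s)J\|\leq\|J\|,\qquad\|T_s\delta_xJ\|\leq Cs^{-3/2}\|J\|.
\end{equation}
The choice $\chi(r)=1-\calF(r)/\calF(s)$ shows that $\nabla_xT_sg$ is within $\|g\|$ of $(\nabla_vT_sg-\calE(s)T_s\nabla_vg)/\calF(s)$. Since $\Pi_n\nabla_v$ is bounded, $\|\Pi_nT_sg\|_+\leq C\|g\|/s$ for $g\in\calP_n$. Therefore
\[
|\langle g,T_sg\rangle|\leq\min\big(\|g\|^2,\;C\|g\|\,\|g\|_-/s\big).
\]
Let $\xi(s)$ be the stationary process. For $g\in\calP_n$ and $h\leq t\leq1$, Jensen's inequality now gives
\begin{equation}\label{eq:variance}
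\|I_t[a]g\|^2\leq\E\Big|\int_0^ta(s)g(\xi(s))\,ds\Big|^2\leq2t\int_0^t|\langle g,T_sg\rangle|\,ds\leq Ct\big(h\|g\|^2+\ell_h\|g\|\,\|g\|_-\big).
\end{equation}

\emph{Second step.} For $g\in\calP_n$, let $g_0$ be its spectral projection onto $\{\Lambda\leq h^{-2}\}$, and put $g_1=g-g_0$, $g_2=h\calL g_0$. By \eqref{eq:Lbound},
\[
g_i\in\calP_{n+1},\qquad\|g_i\|\leq C\|g\|,\qquad\|g_i\|_-\leq Ch\|g\|,\qquad i=1,2.
\]
The primitive of $a$ with mean zero has the form $h\tilde a$, where $\tilde a$ is a weight. Integration by parts gives
\begin{equation}\label{eq:reduction}
I_t[a]g=h\big[\tilde a(s)T_sg_0\big]_0^t+I_t[a]g_1-I_t[\tilde a]g_2.
\end{equation}
Applying \eqref{eq:variance} to $g_1$ and $g_2$, we obtain
\begin{equation}\label{eq:sqrt}
\|I_t[a]g\|\leq C(th\ell_h)^{1/2}\|g\|,\qquad g\in\calP_3,\quad h\leq t\leq1.
\end{equation}
By summing squares, this extends to vector fields with components in $\calP_3$.

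\emph{Third step.} Let $g\in\calP_2$. In view of \eqref{eq:reduction}, it suffices to bound $I_t[a]g_i$, $i=1,2$, for an arbitrary weight $a$. Write $g_i=J_0+\delta_xJ$, with $J_0=(1+\Lambda)^{-1}g_i$ and $J=\nabla_xJ_0$. The components of $J$ lie in $\calP_3$, and $\|J_0\|^2+\|J\|^2=\|g_i\|_-^2\leq Ch^2\|g\|^2$. If $r\leq s\leq1$ are multiples of $h$, periodicity, \eqref{eq:comm} and \eqref{eq:sqrt} give
\begin{align*}
\|I_{s+r}[a]g_i-I_s[a]g_i\|=\|T_sI_r[a]g_i\|&\leq\|T_s\delta_xI_r[a]J\|+r(\|J\|+\|J_0\|)\\
&\leq C\big(\ell_h^{1/2}h^{3/2}s^{-1}+sh\big)\|g\|.
\end{align*}
Let $t_0=h\lceil h^{-1/3}\rceil$, which is of order $h^{2/3}$. Use \eqref{eq:sqrt} up to time $\min(t,t_0)$, and afterwards sum the last bound over $s=2^jt_0<t$. Both contributions are at most $C\ell_h^{1/2}h^{5/6}\|g\|$.
\end{proof}

\subsection{The local error over a block of steps}\label{sec:block}
We prove Theorem~\ref{theo:local}(d). Let $t=Nh\leq h^{1/3}$ and let $\xi(s)=(V_s,X_s)$, $0\leq s\leq t$, be the stationary exact solution. We use the norm $[b]=|b_v|+|b_x|/t=t^{1/2}|b|_{\xi,t}$, and the same symbol for the induced norm of maps $\R^d\to\R^{2d}$.

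\emph{First step.} Suppose that a possibly random matrix function satisfies $|A(s)|\leq A_0$ and has an $A_2$-Lipschitz derivative, with $A_0,A_2$ deterministic. On each step, subtract the value of $\nabla f(X_s)$ at the midpoint and use $\|X_s-X_{s_j}\|_2\leq h\sqrt d$. This gives, for $j\leq N$,
\begin{equation}\label{eq:quad}
\Big\|\int_0^{jh}A(s)\nabla f(X_s)\,\nu(ds)\Big\|_2\leq Ct\big(hA_0+h^2A_2\big)\sqrt d.
\end{equation}
By variation of constants,
\begin{align*}
y_j&=X_{s_j}+\int_0^{s_j}\calF(s_j-s)\nabla f(X_s)\,ds-h\sum_{i<j}\calF(s_j-s_i)\nabla f(y_i),\\
\Delta&=\int_0^t\be(t-s)\nabla f(X_s)\,ds-h\sum_{i<N}\be(t-s_i)\nabla f(y_i).
\end{align*}
Thus $\Delta$ is a $C^1$ functional of the position path alone. Since $t^2\leq1/2$, a variation $\chi$ of that path changes each $y_j$ by at most $C\sup|\chi|$. Hence the derivative of $\Delta$ satisfies
\begin{equation}\label{eq:Deltaprime}
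[\Delta'\chi]\leq Ct\sup|\chi|.
\end{equation}
Let $\varepsilon=\max_j\|y_j-X_{s_j}\|_2$. Use \eqref{eq:quad} on $[0,jh]$ and bound the last half-step directly. This gives $\varepsilon\leq C(t^2h+h^2)\sqrt d+t^2\varepsilon$, and consequently
\begin{equation}\label{eq:blockleading}
\Delta=\int_0^t\be(t-s)\nabla f(X_s)\,\nu(ds)+b_1,\qquad\|[b_1]\|_2\leq C(t^3h+th^2)\sqrt d.
\end{equation}

\emph{Second step.} Fix $s$. By the Markov property and reversibility, the path can be generated from $\xi(s)$ and two Brownian motions, all three independent. One Brownian motion drives $(V_{s+r},X_{s+r})$ and the other drives $(-V_{s-r},X_{s-r})$. With both of them frozen, the matrix $\chi_s(r)=\partial X_r/\partial V_s$ solves
\[
\partial_r^2\chi_s+2\operatorname{sign}(r-s)\,\partial_r\chi_s+\calH(X_r)\chi_s=0,\qquad\chi_s(s)=0,\quad\partial_r\chi_s(s)=I.
\]
It is a functional of the path, and $|\chi_s(r)|\leq Ct$. On either side of $s=r$ it is a block of the propagator of a linear system with bounded coefficients. Differentiating that propagator in its initial time shows that $\partial_s\chi_s(r)$ and $\partial_s^2\chi_s(r)$ are bounded, and that $\partial_s\chi_s(r)\to-I$ from both sides as $s\to r$. Hence $\partial_s\chi_s(r)$ is $C$-Lipschitz in $s$.

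We have $\partial Z_\theta/\partial V_s=\be(t-s)+A(s)$, with
\[
A(s)=-\int_s^t\be(t-r)\calH(X_r)\chi_s(r)\,dr+\theta\Delta'\chi_s.
\]
By \eqref{eq:Deltaprime} and $\chi_s(s)=0$, we have $[A]\leq Ct^2$, and the derivative of $A$ is $C$-Lipschitz in the norm $[\,\cdot\,]$. Gaussian integration by parts in $V_s$ gives
\[
\E\big(g(Z_\theta)\,V_s\cdot\nabla f(X_s)\big)=\E\big(\nabla g(Z_\theta)\cdot(\be(t-s)+A(s))\nabla f(X_s)\big).
\]
This identity only involves the law of the path, so we may integrate it against $\nu(ds)$. Using \eqref{eq:quad} and \eqref{eq:blockleading}, we find
\begin{equation}\label{eq:work}
\E\big(\nabla g(Z_\theta)\cdot\Delta\big)=\E\big(g(Z_\theta)\calW\big)+\E\big(\nabla g(Z_\theta)\cdot b_2\big),\qquad\calW=\int_0^t(\calL f)(\xi(s))\,\nu(ds),
\end{equation}
where $\calL f=v\cdot\nabla f$ and $\|[b_2]\|_2\leq C(t^3h+th^2)\sqrt d$.

\emph{Third step.} The sawtooth $a(s)=\nu([0,s])/h$ is a weight and vanishes at $0$ and $t$. Since $\|\calL f\|_+\leq C\sqrt d$, \eqref{eq:Lbound} shows that $\calL^2f\in\calP_2$ has norm at most $C\sqrt d$. By It\^o's formula,
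\[
\calW=-h\int_0^ta(s)\big(\calL^2f(\xi(s))\,ds+2\nabla f(X_s)\cdot dW(s)\big),\qquad\|\calW\|_2\leq Ch\sqrt{td}.
\]
Let $\alpha=\E(\calW\mid\xi(t))$. The measure $\nu$ is symmetric under $s\mapsto t-s$. Reversibility and Lemma~\ref{lem:averaging} therefore give
\[
\|\alpha\|_2=\Big\|\int_0^tT_s\calL f\,\nu(ds)\Big\|=h\,\|I_t[a]\calL^2f\|\leq C\ell_h^{1/2}h^{11/6}\sqrt d.
\]

\emph{Fourth step.} Generate the whole path from $\xi(t)$ and the Brownian motion $\overline W$ of the reversed process. By martingale representation, $\calW-\alpha=\int_0^tu\cdot d\overline W$, with $u$ adapted and $\E\int|u|^2\leq\|\calW\|_2^2$. Varying $\overline W$ in the direction $\int_0^\cdot u$ leaves $Z_0=\xi(t)$ fixed. It produces a variation $\chi$ of the position path with $\sup|\chi|\leq Ct^{3/2}(\int|u|^2)^{1/2}$. By duality and \eqref{eq:Deltaprime},
\[
\E\big(g(Z_\theta)(\calW-\alpha)\big)=\E\big(\nabla g(Z_\theta)\cdot b_3\big),\qquad b_3=\theta\Delta'\chi,\qquad\|[b_3]\|_2\leq Ct^3h\sqrt d.
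\]
Together with \eqref{eq:work}, this is a weak decomposition with $\beta=b_2+b_3$. Since $t\leq h^{1/3}$,
\[
\big\||\beta|_{\xi,t}\big\|_2\leq C\big(t^{5/2}h+t^{1/2}h^2\big)\sqrt d\leq Ch^{11/6}\sqrt d.
\]
This completes the proof of Theorem~\ref{theo:local}. \qed

\subsection{Proof of Theorem~\ref{theo:lower}}\label{sec:lower}
In both examples the coordinates evolve independently, and $1-\He_2^2/2$ is multiplicative over products. It is therefore enough to take $d=1$ and to bound $\He_2$ from below by $h^2/C$ and $h^{11/6}/C$ respectively.

\emph{Part (a).} The law $\pi_h$ is a centred Gaussian. For the stationary numerical solution let $A=\E v^2$, $B=\E vx$ and $Q=\E x^2$. Between kicks,
\[
\dot A=-4(A-1),\qquad\dot B=A-2B,\qquad\dot Q=2B.
\]
At a kick $Q$ keeps its value $Q_*$, while $B^+-B^-=-hQ_*$ and $A^+-A^-=-h(B^++B^-)$. Let bars denote averages between two kicks. Periodicity gives
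\[
\bar B=0,\qquad\bar A=Q_*,\qquad-4(\bar A-1)=B^++B^-.
\]
The differential equations and $\bar B=0$ imply $\ddot B=-2+\calO(h+|\bar A-1|)$. By the error formula of the trapezoidal rule, $B^++B^-=h^2\ddot B/6$ at some intermediate time. Hence $Q_*=1+h^2/12+\calO(h^3)$ and $\ddot Q=2+\calO(h)$. The grid points lie midway between kicks, so there $Q=Q_*-h^2/4+\calO(h^3)=1-h^2/6+\calO(h^3)$. The distance from $N(0,Q)$ to $N(0,1)$ is then at least $h^2/C$.

\emph{Part (b).} Write $f(x)=x^2/3+a\cos\omega x$, where $a=1/(3\omega^2)$ is of order $h^2$. Fix a smooth, compactly supported $\chi$ with $0\leq\chi\leq1$ and $\int\chi=1$. Set
\[
\delta=h^{1/3},\qquad\chi_\delta(v)=\chi\Big(\frac{v-1}\delta\Big),\qquad g(\xi)=\chi_\delta(v)e^{i\omega x},\qquad u(\xi)=\E(g(\xi_1)\mid\xi_0=\xi)-g(\xi).
\]
Then $\pi_h(u)=0$ and $|u|\leq2$. We shall show that
\begin{equation}\label{eq:test}
\|u\|_{L^2(\pi^\star)}\leq C\delta^{3/2},\qquad|\pi^\star(u)|\geq h^2\delta/C.
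\end{equation}
With $\varepsilon=\He_2(\pi_h,\pi^\star)$, the Cauchy--Schwarz inequality gives $|\pi^\star(u)-\pi_h(u)|\leq\varepsilon(2\|u\|_{L^2(\pi^\star)}+2\varepsilon)$. So \eqref{eq:test} implies $C\varepsilon\geq\min(h^2\delta^{-1/2},h\delta^{1/2})=h^{11/6}$, as required.

For the first bound in \eqref{eq:test}, start from $\pi^\star$. In $L^2$ we have $v_1=v+\zeta+\calO(h)$ and $\omega(x_1-x)=2\pi v+\calO(h^{1/2})$, where $\zeta$ is a centred Gaussian of variance $\calO(h)$, independent of $(v,x)$. Hence, up to an $L^2$ error $\calO(h/\delta+h^{1/2})=\calO(\delta^{3/2})$,
\[
e^{-i\omega x}u=e^{2\pi iv}\big(\E_\zeta\chi_\delta(v+\zeta)-\chi_\delta(v)\big)+(e^{2\pi iv}-1)\chi_\delta(v).
\]
In $L^2(dv)$, the first term has norm at most $Ch\|\chi_\delta''\|_{L^2(dv)}\leq Ch\delta^{-3/2}=C\delta^{3/2}$. The second also has norm $\calO(\delta^{3/2})$.

For the second bound, let $\E_0$ refer to a start from the Gaussian target of the potential $x^2/3$. The density of $\pi^\star$ with respect to that target is $1-a\cos\omega x+\calO(h^4)$. Let $\tilde\xi=(\tilde v,\tilde x)$ be the UBU step for the potential $x^2/3$. Then $\xi_1=\tilde\xi+2\pi a\sin(\omega y_0)\,\be(h/2)$. Since $\omega\calF(h/2)=\pi+\calO(h)$, Taylor's formula gives
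\begin{align*}
\pi^\star(u)={}&\E_0\big[(g(\tilde\xi)-g(\xi))(1-a\cos\omega x)\big]\\
&+2\pi a\,\E_0\big[\sin(\omega y_0)e^{i\omega\tilde x}(\chi_\delta'+i\pi\chi_\delta)(\tilde v)\big]+\calO(a\delta^2).
\end{align*}
Expand the sine and the cosine in exponentials. The variables $\tilde x$, $y_0$ and $\tilde v$ are affine in $x$, with slopes $1+\calO(h^2)$, $1$ and $\calO(h)$. Repeated integration by parts in $x$ shows that every term whose phase has slope at least $\omega/2$ is smaller than any power of $h$. What remains is
\begin{align*}
\pi^\star(u)={}&-\frac a2\,\E_0\big[\chi_\delta(\tilde v)e^{i\omega(\tilde x-x)}-\chi_\delta(v)\big]\\
&+i\pi a\,\E_0\big[e^{i\omega(\tilde x-y_0)}(\chi_\delta'+i\pi\chi_\delta)(\tilde v)\big]+\calO(a\delta^2).
\end{align*}
The variable $\tilde v$ has a centred Gaussian density $n_h$, with variance tending to $1$ as $h\to0$. In $L^4$,
\[
\omega(\tilde x-x)=2\pi\tilde v+\calO(\delta^{3/2}),\qquad\omega(\tilde x-y_0)=\pi\tilde v+\calO(\delta^{3/2}).
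\]
As $\|\chi_\delta'(\tilde v)\|_{4/3}\leq C\delta^{-1/4}$, dropping these remainders changes the expectations by $\calO(\delta^{5/4})$. The first expectation is then $o(\delta)$. The second becomes
\[
\int(e^{i\pi v}\chi_\delta)'\,n_h\,dv=-\int e^{i\pi v}\chi_\delta\,n_h'\,dv=-(2\pi e)^{-1/2}\delta+o(\delta).
\]
This proves \eqref{eq:test} for $h\leq h_0$. \qed

\end{document}
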